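# Stability and sharp convergence rates for phase retrieval from two defocused images

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that two defocused images stably determine a smooth, nowhere vanishing pupil function on a circular aperture. The amplitude is unknown, the aberration may be large, and any two distinct focal positions can be used. Under a priori smoothness bounds, the inverse map is Hölder continuous with every exponent below one. With $n$ Zernike modes, the spectral gap that governs projection algorithms is at least $c/n$. Under uniform illumination, no finite family of smooth phase diversities improves this order. Near the solution and on a large, finely sampled detector, alternating projection then needs on the order of $n$ iterations per digit. A tuned convex combination with the Douglas–Rachford operator needs on the order of $\sqrt n$.

## 1 Introduction

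*Phase retrieval* asks for a complex field given only intensities. In optics, the field is the pupil function of an instrument and the intensities are images of a point source. One image is ambiguous, so further images are taken after adding known *phase diversities*. The standard diversity is defocus, because it only requires moving the camera. This method goes back to Misell [20] and Gonsalves [13], and it was used to characterize the Hubble Space Telescope [11].

The conditioning of the method is poorly understood. Uniqueness from defocused images was studied for one-dimensional pupils in [9]. Jaming [16] proved it for compactly supported fields from infinitely many planes. Generic uniqueness from one image through an asymmetric pupil is treated in [7]. These results give no stability estimates, and phase retrieval in infinite dimensions is never uniformly stable [1, 4].

The closest quantitative result is due to Maretzke and Hohage [19], who proved stability of near-field imaging linearized at a known plane wave. Barnett, Epstein, Greengard and Magland [3] explained why soft-edged objects are badly conditioned and observed that hard edges help. The recent guarantees for coded diffraction [5, 15] use a number of random masks that grows with the dimension.

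In practice the problem is solved by projection methods descending from the Gerchberg–Saxton algorithm [12, 18]. Thao, Soloviev and Verhaegen [25] analyzed the DRAP algorithm of [24], a convex combination of alternating projection (AP) and the Douglas–Rachford (DR) operator. They gave two criteria for local linear convergence. One is the spectral gap condition $\sigma_2<1$ of Chen and Fannjiang [6], who verified it for random masks. The other is metric subregularity. The paper [25] leaves open how to choose two diversities that ensure the latter, and how the relaxation parameter affects the speed.

The main contribution of this paper is a quantitative theory of defocus diversity, which answers both questions for a circular pupil.

First, we show that any two defocused images determine every smooth pupil function that does not vanish on the rim, within the class of such functions with the same winding number (Theorem 1). The determination is Hölder stable with every exponent $\alpha<1$ (Theorem 4). The rim condition, the winding condition and the restriction on $\alpha$ cannot be dropped. To our knowledge, this is the first stability estimate for the nonlinear problem with finitely many defocused images and no known reference wave.

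Second, we prove a sharp inequality for the linearized problem (Theorems 2 and 3). For $n$ Zernike modes it gives $1-\sigma_2^2\gtrsim 1/n$. Under symmetric illumination, this order is optimal among all finite families of smooth diversities. This yields the local rate of DRAP for every relaxation parameter (Theorem 5).

The mechanism is that the edge of the aperture creates dark rings in each image. They are just dense enough to sample any perturbation of the pupil. A ring carries first-order information only if it is not completely dark, and defocus brightens the rings in a way that does not depend on the aberration. We use zero flipping [26], interpolation at the zeros of sine-type functions [17] and the transport of intensity [23]. That zeros of an image enhance Fisher information was observed in another setting in [21].

Unlike [25], we model the pupil as a function on the disc rather than as a pixel array. Our constants involve a compactness argument and are not explicit. The convergence results are local and concern exact data.

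Section 2 formulates the problem. Section 3 describes the images and proves uniqueness. Sections 4 and 5 contain the stability and convergence analyses.

**Mathematical notation.** $\mathbb D$ is the unit disc and $\mathbb S$ its boundary. Functions on $\mathbb D$ are extended by zero, and $Fh(\xi)=\frac1{2\pi}\int h(u)e^{-iu\cdot\xi}du$. The $L^2$ norm is $\|\cdot\|$, and the norm of $H^1(\mathbb D)$ is $\|\cdot\|_{(1)}$. We write $\xi=\rho\omega$ with $\omega=(\cos\theta,\sin\theta)$, and $\langle\xi\rangle=1+|\xi|$. For entire functions, $f_\omega(\zeta)=f(\zeta\omega)$ and $f^*(\zeta)=\overline{f(\bar\zeta)}$. We set $\operatorname{dist}_{\rm opt}(x,x')=\min_{|c|=1}\|x-cx'\|$. The space $\Pi_K$ of complex polynomials of degree at most $K\ge1$ is spanned by $n=(K+1)(K+2)/2$ Zernike modes.

## 2 Problem formulation

### 2.1 Phase retrieval

Let $\phi_1,\dots,\phi_m\in C^\infty(\overline{\mathbb D})$ be real phase diversities. For a pupil function $x$ and a perturbation $h$, put
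$$X_d=F(e^{i\phi_d}x),\qquad H_d=F(e^{i\phi_d}h),\qquad W_d=\operatorname{Re}(\overline{X_d}H_d).$$
The task is to recover $x$, up to a constant phase, from the images $|X_d|^2$.

**Definition 1 (admissible family).** A function $x\in C^\infty(\overline{\mathbb D})$ is *hard-edged* if it has no zero on $\mathbb S$. Its *winding number* is that of $x|_{\mathbb S}$. A family $\mathcal X$ is *admissible* if it is bounded in every $C^k(\overline{\mathbb D})$ and $\inf_{x\in\mathcal X}\min_{\mathbb S}|x|>0$.

The closure of an admissible family is admissible and compact in $C^\infty$. A smooth pupil function without zeros in $\overline{\mathbb D}$ is hard-edged and has winding number zero.

**Definition 2 (defocus pair).** The diversities $\phi_1,\phi_2$ form a *defocus pair* if $\phi_2-\phi_1=\psi(|u|^2)$ with $\psi$ smooth and $\tau:=\psi'(1)\ne0$. We normalize $\psi(1)=0$.

This covers paraxial defocus, and also exact defocus at any numerical aperture below one. Except in Theorem 3, we assume that $\phi_1,\phi_2$ form a defocus pair. The constants in $\lesssim$, $\asymp$, $c$ and $C$ may depend on the diversities and on the admissible family.

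Linearizing the amplitudes and the intensities gives the forms
$$Q_x(h)=\frac1m\sum_d\int\frac{W_d^2}{|X_d|^2}\,d\xi,\qquad Q_{x,L}(h)=\frac1m\sum_d\int W_d^2\,\mu_L\,d\xi,$$
where $L\ge1$ and $\mu_L(\xi)=\langle\xi\rangle^3(1+(|\xi|-L)_+)^{-4}$. The form $4Q_x$ is the Fisher information under photon noise.

### 2.2 Feasibility model

Let the true pupil function $\hat x$ lie in a complex subspace $\chi\subset H^1(\mathbb D)$ of dimension $n$. The choice $\chi=\Pi_K$ is the modal model of [2].

A *detector* $\Gamma$ of pitch $a$ and radius $R_\Gamma$ is the part of a translate of $a\mathbb Z^2$ lying in $|\xi|\le R_\Gamma$. We require $a\le3/2$, just below the Nyquist pitch $\pi/2$ of the images. Define
$$Mh=\frac a{\sqrt m}\big(H_d(\xi)\big)_{\xi\in\Gamma,\ d\le m}\in\mathbb C^N,\qquad \hat y=M\hat x.$$
As in [25], we assume that $\hat y$ has no zero entry. This holds for almost every translate of the grid. The feasibility problem is
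$$\text{find }y\in A\cap B,\qquad A=M(\chi),\quad B=\{y\in\mathbb C^N:|y|=|\hat y|\}.$$
With entrywise operations, the spectral gap of [6, 25] is
$$\gamma_\Gamma=1-\sigma_2^2=\inf_{y\in A\setminus i\mathbb R\hat y}\frac{\|\operatorname{Re}(\bar{\hat y}\,y)/|\hat y|\|^2}{\operatorname{dist}^2(y,i\mathbb R\hat y)} .$$
Its counterpart for an ideal detector is
$$\gamma=\inf_{h\in\chi\setminus i\mathbb R\hat x}\frac{Q_{\hat x}(h)}{\operatorname{dist}^2(h,i\mathbb R\hat x)}.$$

### 2.3 Standard inequalities

Call a weight $v\ge0$ *moderate* if $v(t)\le C\langle t-t'\rangle^Cv(t')$. Let $f\in L^2(\mathbb R)$ have spectrum in $[-2,2]$, let the real points $t_j$ be 1-separated, and fix $Y>0$. The weighted Plancherel–Pólya inequalities state that
$$\sum_jv(t_j)\sup_{|\zeta-t_j|\le Y}\big(|f(\zeta)|^2+|f'(\zeta)|^2\big)\lesssim\int v|f|^2\asymp\int v(t)|f(t+iY)|^2dt.\tag{1}$$
If $f\in L^2(\mathbb R^2)$ has spectrum in $2\overline{\mathbb D}$, then on every full grid of pitch $a\le3/2$,
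$$a^2\sum v|f|^2\asymp\int v|f|^2.\tag{2}$$
Both follow by writing $f$ as its continuous or discrete convolution with a Schwartz reproducing kernel. The weights $\mu_L$ and $v_L=\min\{1,\langle\xi\rangle^2/L^2\}$ are moderate uniformly in $L$.

For $h\in H^1(\mathbb D)$,
$$\|h\|_{L^2(\mathbb S)}^2\lesssim\|h\|\|h\|_{(1)},\qquad\int v_L|Fh|^2\lesssim L^{-1}\|h\|\|h\|_{(1)}.\tag{3}$$
The first is the trace inequality. For the second, apply the trace inequality on circles near $\mathbb S$ to a Sobolev extension of $h$. This shows that the zero extension satisfies $\|h(\cdot+b)-h\|^2\lesssim|b|\|h\|\|h\|_{(1)}$ for $|b|\le1/2$. Now average over $|b|\le1/(2L)$ and use Plancherel's theorem.

Finally, Markov's inequality [8] states that
$$\|h\|_{(1)}\lesssim K^2\|h\|\qquad(h\in\Pi_K).\tag{4}$$

## 3 Structure of the images

### 3.1 Edge waves

**Lemma 1 (edge waves).** *Let $x\in C^\infty(\overline{\mathbb D})$ and $X=Fx$. There are $a_j,b_j\in C^\infty(\mathbb S)$ such that, for every $J$ and for $\operatorname{Re}\zeta\ge0$, $|\zeta|\ge1$,*
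$$\zeta^{3/2}X_\omega(\zeta)=\sum_{j<J}\big(a_j(\omega)e^{-i\zeta}+b_j(\omega)e^{i\zeta}\big)\zeta^{-j}+O\big(|\zeta|^{-J}e^{|\operatorname{Im}\zeta|}\big).\tag{5}$$
*The expansion is uniform on bounded subsets of $C^\infty$ and can be differentiated in $\zeta$ and $\theta$. Moreover,*
$$a_0(\omega)=(2\pi)^{-1/2}e^{3\pi i/4}x(\omega),\qquad b_j(\omega)=i(-1)^ja_j(-\omega).$$

*Proof.* Integration along chords gives
$$X_\omega(\zeta)=\frac1{2\pi}\int_{-1}^1\sqrt{1-t^2}\,p(\omega,t)e^{-i\zeta t}dt,\qquad p(\omega,t)=\int_{-1}^1x\big(t\omega+t'\sqrt{1-t^2}\,\omega^\perp\big)dt'.$$
The last integral is even in the square root, so $p$ is smooth on $\mathbb S\times[-1,1]$. Subtract from $p$ its Hermite interpolation polynomial of order $J+2$ at $t=\pm1$. By integration by parts, the difference contributes only to the remainder.

A monomial $t^k$ contributes $(i\partial_\zeta)^k(J_1(\zeta)/2\zeta)$, where $J_1$ is the Bessel function. Hankel's expansion of $J_1$, valid for $|\arg\zeta|\le3\pi/4$, now gives (5). The same argument applies to derivatives. The coefficient identities follow from $p(\omega,1)=2x(\omega)$ and $p(-\omega,-t)=p(\omega,t)$. ∎

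In particular, $|X|\lesssim\langle\xi\rangle^{-3/2}$, and hence $Q_{x,L}\lesssim Q_x$.

Let $\mathcal E^\mu$ consist of the functions that for large $\rho$ equal $e^{-i\rho}f_-+e^{i\rho}f_+$, where $\partial_\rho^j\partial_\theta^kf_\pm=O(\rho^{\mu-j})$ for all $j,k$. Asymptotic summation of (5) shows that $X\in\mathcal E^{-3/2}$.

Multiplication by $1-|u|^2$ corresponds to the operator $D=1+\Delta$, and
$$D(e^{\pm i\rho}f)=e^{\pm i\rho}\big(\Delta f\pm2i\partial_\rho f\pm if/\rho\big).\tag{6}$$
Thus $D$ maps $\mathcal E^\mu$ to $\mathcal E^{\mu-1}$. Write
$$e^{i\psi(|u|^2)}=\sum_{j<J}t_j(1-|u|^2)^j+(1-|u|^2)^Jg_J(u),\qquad t_0=1,\quad t_1=-i\tau.$$
On $L^2(\mathbb D)$, multiplication by the smooth function $g_J$ corresponds to convolution with a Schwartz function. Therefore, if $f\in L^2(\mathbb D)$ and $Ff\in\mathcal E^{-3/2}$,
$$F(e^{i\psi}f)=\sum_{j<J}t_jD^jFf+O(\rho^{-3/2-J}).\tag{7}$$

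For hard-edged $x$, define the *imbalance* of the two edge waves by
$$s(\rho\omega)=\ell(\omega)\rho+\kappa(\omega),\qquad\ell=\log\Big|\frac{a_0}{b_0}\Big|,\quad\kappa=\operatorname{Re}\Big(\frac{a_1}{a_0}-\frac{b_1}{b_0}\Big).$$
Since $\ell$ is odd and $\kappa$ is even, this formula also holds for $\rho<0$.

By (6) and (7), defocus keeps $a_0,b_0$ and replaces $(a_1,b_1)$ by $(a_1+2\tau a_0,\,b_1-2\tau b_0)$. The imbalances $s_d$ of $e^{i\phi_d}x$ therefore satisfy
$$s_2=s_1+4\tau.\tag{8}$$

### 3.2 Dark rings

**Lemma 2 (dark rings).** *Let $x$ belong to an admissible family, let $X=Fx$, and let $Z_\omega$ be the zero set of $X_\omega$. There is $R$, depending only on the family, such that*
$$|X_\omega(\zeta)|\asymp|\zeta|^{-3/2}e^{|\operatorname{Im}\zeta|}\min\{1,\operatorname{dist}(\zeta,Z_\omega)\}\qquad(|\zeta|\ge R).\tag{9}$$
*The zeros $z_j=\rho_j+i\eta_j$ with $|z_j|\ge R$ are simple and have bounded imaginary parts. They run to infinity on both sides with gaps between 3 and 4, and*
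$$\eta_j=-\frac{s(\rho_j\omega)}{2\rho_j}+O(\rho_j^{-2}).\tag{10}$$

*Proof.* Since $X_\omega(-\zeta)=X_{-\omega}(\zeta)$, it suffices to treat $\operatorname{Re}\zeta\ge0$. The zeros of $a_0e^{-i\zeta}+b_0e^{i\zeta}$ form a progression of step $\pi$ in a fixed horizontal strip. Outside the discs of radius $1/20$ about them, this function has modulus $\asymp e^{|\operatorname{Im}\zeta|}$.

By (5) and Rouché's theorem, far from the origin $X_\omega$ has one zero in each disc and no others. This proves (9) outside the discs. Inside them, apply the maximum and minimum principles to $X_\omega(\zeta)/(\zeta-z_j)$.

At a zero, $e^{2iz_j}=-(a_0+a_1/z_j)/(b_0+b_1/z_j)+O(\rho_j^{-2})$. Taking logarithms of moduli gives (10). ∎

Call a circle centered at the origin *good* if its radius exceeds $R$ and its distance from $Z_\omega$ is at least $1/2$. After enlarging $R$, every interval of length 3 beyond $R$ contains the radius of a good circle.

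**Lemma 3 (division).** *Let $x$ be hard-edged, $f\in L^2(\mathbb D)$, $X=Fx$ and $H=Ff$. Suppose that for all $\omega$ in an open arc, $H_\omega$ vanishes at every zero of $X_\omega$ whose real part exceeds a fixed $R'$. Then, for large $\rho$,*
$$H=rX,\qquad r=\sum_{j\ge0}r_j(\theta)\rho^{-j},\tag{11}$$
*where the $r_j$ are smooth and the series can be differentiated termwise.*

*Proof.* A distant zero $z(\theta)$ is simple, so it depends real analytically on $\theta$. By (5) and (9), $|z'(\theta)|\lesssim1$. A zero with sufficiently large real part can thus be continued through a full turn within $\operatorname{Re}\zeta>\max\{R,R'\}$. The analytic function $H(z(\theta)\omega(\theta))$ vanishes on an interval, hence identically.

Consequently, for all $\omega$, the quotient $H_\omega/X_\omega$ is holomorphic outside a fixed disc. On good circles it is $O(|\zeta|^{3/2})$, so its Laurent series has no power above $\zeta^1$. Cauchy's formula on a locally fixed circle shows that the coefficients are smooth in $\theta$, with geometric bounds for each derivative. The coefficient of $\zeta$ vanishes by (5), because $H\in L^2(\mathbb R^2)$. ∎

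### 3.3 Uniqueness

**Lemma 4 (rigidity under defocus).** *Let $x$ be hard-edged, let $f\in L^2(\mathbb D)$, and assume (11). Put $\tilde X=F(e^{i\psi}x)$ and $\tilde H=F(e^{i\psi}f)$. Then $r$ is constant in each of the following cases:*

*(a) $\operatorname{Re}r=0$ and $\operatorname{Re}(\overline{\tilde X}\tilde H)=0$;*

*(b) $|r|=1$, $|\tilde H|=|\tilde X|$, and $r_0$ has winding number zero.*

*Proof.* Write $r=ig$ in case (a) and $r=e^{ig}$ in case (b). Then $g=\sum g_j(\theta)\rho^{-j}$ has real periodic coefficients. In case (b), periodicity of $g_0$ is the winding condition.

Suppose that $g$ is not constant. Set $\nu=1$ if $g_0$ is not constant. Otherwise, let $\nu\ge1$ be the first index with $g_\nu\not\equiv0$. The commutator
$$[D,r]=2(\partial_\rho r)\partial_\rho+2\rho^{-2}(\partial_\theta r)\partial_\theta+\Delta r$$
maps $\mathcal E^\mu$ to $\mathcal E^{\mu-\nu-1}$. Hence $[D^j,r]$ lowers the order by $\nu+j$, and (7) gives
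$$\tilde H=r\tilde X-i\tau\,(2\nabla r\cdot\nabla X+X\Delta r)+O(\rho^{-\nu-7/2}).$$
Insert this into the hypothesis and use $\tilde X=X+O(\rho^{-5/2})$. In both cases we obtain
$$\operatorname{div}(|X|^2\nabla g)=O(\rho^{-\nu-5}).\tag{12}$$

By Lemma 1, $|X|^2=\rho^{-3}I+O(\rho^{-4})$, also after differentiation, where
$$I=|a_0|^2+|b_0|^2+2\operatorname{Re}(a_0\overline{b_0}e^{-2i\rho}).$$
If $\nu=1$, the left side of (12) equals $\rho^{-5}[\partial_\theta(Ig_0')-g_1\partial_\rho I]+O(\rho^{-6})$. The bracket is periodic in $\rho$, so it vanishes. Averaging it in $\rho$ shows that $(|a_0|^2+|b_0|^2)g_0'$ is constant. Since $g_0$ is periodic, $g_0'=0$.

Thus $g_0$ is constant in all cases, and $g_\nu\not\equiv0$. The left side of (12) is now $-\nu g_\nu\rho^{-\nu-4}\partial_\rho I+O(\rho^{-\nu-5})$. This forces $g_\nu a_0\overline{b_0}\equiv0$, a contradiction. ∎

**Theorem 1 (uniqueness from two images).** *Let $x$ be hard-edged.*

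*(i) If $h\in L^2(\mathbb D)$ and $W_1=W_2=0$, then $h\in i\mathbb Rx$.*

*(ii) Let $x^\sharp$ be hard-edged with the same winding number as $x$. If $|X_d^\sharp|=|X_d|$ for $d=1,2$, then $x^\sharp=cx$ with $|c|=1$.*

*Proof.* By (8), we may assume $s_1\not\equiv0$ after exchanging the images. There is then an open arc of directions on which $|s_1|\ge c>0$ for all large $\rho$. By (10), the distant zeros of $X_{1,\omega}$ in these directions are not real.

(i) On each line, $X_1^*H_1+X_1H_1^*=0$. At a distant nonreal zero of $X_{1,\omega}$, the factor $X_{1,\omega}^*$ is nonzero by (9). So $H_{1,\omega}$ vanishes there. Lemmas 3 and 4(a) show that $H_1/X_1$ is an imaginary constant.

(ii) On each line, $X_dX_d^*=X_d^\sharp(X_d^\sharp)^*$. The distant zeros can therefore be paired so that $z_j^\sharp\in\{z_j,\bar z_j\}$. By (10),
$$|s_d^\sharp(\rho_j\omega)|=|s_d(\rho_j\omega)|+O(1/|\rho_j|).$$
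Both imbalances are affine in $\rho$, so $(s_d^\sharp)^2=s_d^2$ for $d=1,2$. By (8), $s_2^2-s_1^2=8\tau s_1+16\tau^2$, and the same holds for $x^\sharp$. Hence $s_1^\sharp=s_1$.

On the chosen arc, (10) now gives $z_j^\sharp=z_j$ for the distant zeros of the first image. Lemma 3 yields $X_1^\sharp=rX_1$ with $|r|=1$. Comparing leading terms gives $r_0=x^\sharp/x$ on $\mathbb S$, and this has winding number zero. Lemma 4(b) completes the proof. ∎

**Remark 1 (winding number).** The functions $u_1+iu_2$ and $u_1-iu_2$ give the same image under every radial diversity. This known ambiguity [14] shows that the winding condition is needed for any number of defocused images.

## 4 Stability analysis

### 4.1 A lower estimate

We first show that one image controls a perturbation wherever the imbalance is not small.

**Lemma 5 (one image).** *Let $x$ belong to an admissible family and let $h\in L^2(\mathbb D)$. Put $X=Fx$, $H=Fh$, $W=\operatorname{Re}(\overline XH)$ and $w=\min\{1,|s|\}$. Let $q=\int W^2/|X|^2$ and $q_L=\int W^2\mu_L$. For $0<\delta<1$ and $L\ge1$,*
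$$\int w^2|H|^2\lesssim\delta\|h\|^2+\delta^{-2}\Big(\min\{Lq,L^2q_L\}+\int(v_L+|\xi|^{-1})|H|^2\Big).$$

*Proof.* All terms are continuous on $L^2(\mathbb D)$, so we may take $h\in C_c^\infty(\mathbb D)$. Fix $\omega$, restrict all functions to the line $\mathbb R\omega$, and drop the subscript. Put
$$E_0=\int_{\mathbb R}|H|^2d\rho,\qquad E_1=\int_{\mathbb R}|H|^2\langle\rho\rangle d\rho.$$
Let $q^\omega$ and $q^\omega_L$ be the integrals of $W^2/|X|^2$ and $W^2\mu_L$ against $|\rho|d\rho$.

The function $W=(X^*H+XH^*)/2$ has spectrum in $[-2,2]$. By (1), it cannot concentrate in a short interval about zero. Hence
$$\int W^2\mu_L\langle\rho\rangle\,d\rho\lesssim q_L^\omega,\qquad\int W^2\langle\rho\rangle^4d\rho\lesssim q^\omega.\tag{13}$$

Choose a good circle of radius at most $R+4$. Let $z_j$ be the zeros outside it, and set $c_j=H(z_j)/(z_jX'(z_j))$. By (9), $|c_j|^2\asymp|\rho_j||H(z_j)|^2$. Thus (1) gives
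$$\sum|c_j|^2\lesssim E_1,\qquad\sum|c_j|^2/|\rho_j|\lesssim E_0.$$

*Step 1: the data control the samples.* We have $2W(z_j)=X^*(z_j)H(z_j)$, and $|X^*(z_j)|\asymp|\eta_j||\rho_j|^{-3/2}$ by (9). Therefore
$$\eta_j^2|c_j|^2\lesssim\rho_j^4|W(z_j)|^2.\tag{14}$$
By (1) and (13), this implies $\sum_{|\rho_j|\le L}\eta_j^2|c_j|^2\lesssim q_L^\omega$.

Suppose $\eta_j\ne0$. On the interval $I_j=\{|\rho-\rho_j|\le|\eta_j|\}$ we have $|X|\lesssim|\eta_j||\rho_j|^{-3/2}$. Comparing $W(z_j)$ with the values of $W$ on $I_j$ gives
$$|W(z_j)|^2\lesssim\frac{|\eta_j|}{|\rho_j|^3}\int_{I_j}\frac{W^2}{|X|^2}\,d\rho+\eta_j^2\sup_{|\zeta-\rho_j|\le C}|W'(\zeta)|^2 .$$
Insert this into (14), divide by $|\eta_j|$ and sum. By (1) and (13), $\sum|\eta_j||c_j|^2\lesssim q^\omega$.

By (10), $w(\rho_j)^2\lesssim\min\{|\rho_j\eta_j|,|\rho_j\eta_j|^2\}+1/|\rho_j|$. Use this for $|\rho_j|\le L$, and use (1) for the other zeros. We get
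$$S:=\sum w(\rho_j)^2|c_j|^2\lesssim\min\{Lq^\omega,L^2q^\omega_L\}+\int v_L|H|^2\langle\rho\rangle\,d\rho+E_0.\tag{15}$$

*Step 2: interpolation.* The function $G(\zeta)=H(\zeta)/(\zeta X(\zeta))$ decays rapidly on large good circles. Outside the chosen circle, the residue theorem gives
$$G(\zeta)=G_0(\zeta)+\sum_j\frac{c_j}{\zeta-z_j},$$
where $G_0$ is a Cauchy integral over that circle. Fix a line $\operatorname{Im}\zeta=Y$ at least one unit above the circle and all zeros, with $Y$ depending only on the family. On this line $|G_0|\lesssim E_0^{1/2}/\langle\rho\rangle$.

For every set $\mathcal J$ of indices,
$$\int\Big|\sum_{j\in\mathcal J}\frac{c_j}{\rho+iY-z_j}\Big|^2d\rho\lesssim\sum_{j\in\mathcal J}|c_j|^2.\tag{16}$$
Indeed, this is dual to the bound $\sum|f(z_j)|^2\lesssim\|f\|^2$ in the Hardy space of $\{\operatorname{Im}\zeta<Y\}$. That bound follows from the mean value inequality on disjoint discs about the $z_j$.

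*Step 3: inserting the weight.* We estimate $\int w^2|G(\rho+iY)|^2d\rho$, recalling that $s=\ell\rho+\kappa$. The term $G_0$ contributes $O(E_0)$. By (16), the indices with $|s(\rho_j)|>\delta$ contribute $O(\delta^{-2}S)$.

Let $\mathcal J$ be the set of remaining indices. On $\{|s|\le2\delta\}$ they contribute $O(\delta^2E_1)$, again by (16).

If both $\mathcal J$ and $\{|s|>2\delta\}$ are nonempty, then $\ell\ne0$. On the latter set, $|\rho-\rho_j|\ge|s(\rho)|/(2|\ell|)$ for $j\in\mathcal J$. Also,
$$\#\mathcal J\le1+2\delta/|\ell|,\qquad\int w^2\ell^2s^{-2}d\rho=4|\ell|.$$
By the Cauchy–Schwarz inequality, the contribution on this set is at most $C(|\ell|+\delta)\sum_{\mathcal J}|c_j|^2$. This is $O(E_0+\delta E_1)$, since $|\ell|\lesssim1/|\rho_j|$ for $j\in\mathcal J$. Altogether,
$$\int w^2|G(\rho+iY)|^2d\rho\lesssim\delta^{-2}S+\delta E_1+E_0.\tag{17}$$

*Step 4: return to the real line.* The weight $\tilde w=\min\{1,|s|+|\ell|\}$ is uniformly moderate and satisfies $w\le\tilde w\le w+C/\langle\rho\rangle$. Moreover, $\langle\rho\rangle|H(\rho+iY)|^2\lesssim|G(\rho+iY)|^2$. So (1) gives
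$$\int w^2|H|^2\langle\rho\rangle\,d\rho\lesssim\int\tilde w^2\langle\rho\rangle|H(\rho+iY)|^2d\rho\lesssim\int w^2|G(\rho+iY)|^2d\rho+E_0.$$
Combine this with (15) and (17), and integrate over $\omega$. Since $\int_{\mathbb S}E_0\,d\omega=2\int|\xi|^{-1}|H|^2d\xi$, the lemma follows. ∎

By (8), the two imbalances are never small at the same point. An uncertainty argument turns this into control of the whole perturbation.

**Lemma 6 (two images).** *Let $x$ belong to an admissible family and put $w_d=\min\{1,|s_d|\}$. For $h\in L^2(\mathbb D)$,*
$$\|h\|^2\lesssim\sum_{d=1,2}\int(w_d^2+|\xi|^{-1})|H_d|^2 .$$

*Proof.* Cut off $s_2$ near the origin to obtain a smooth function $s$ that equals $s_2$ for $|\xi|\ge1$. Then $|\nabla s|\lesssim1$ and $|\nabla^2s|\lesssim1/\langle\xi\rangle$. Put $w=\min\{1,|s|\}$. By (8), $w_1+w\ge\min\{1,4|\tau|\}$ for $|\xi|\ge1$. Since $\|h\|=\|H_1\|$, it suffices to estimate $\|wH_1\|$.

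We have $H_1=\Psi*H_2$ for a fixed Schwartz function $\Psi$. Taylor's formula gives
$$w(\xi)\le w(\xi')+|\nabla s(\xi')||\xi-\xi'|+C\langle\xi-\xi'\rangle^3/\langle\xi'\rangle.$$
By Young's inequality,
$$\|wH_1\|\lesssim\|wH_2\|+\||\nabla s|H_2\|+\|H_2/\langle\xi\rangle\|.$$

For $0<\delta<1$, integration by parts and the bound $\|\nabla H_2\|\le\|h\|$ yield
$$\int\frac{\delta^2}{\delta^2+s^2}|\nabla s|^2|H_2|^2=-\int\delta\arctan(s/\delta)\operatorname{div}(|H_2|^2\nabla s)\lesssim\delta\|h\|^2.$$
Since $1\le\delta^2/(\delta^2+s^2)+\delta^{-2}w^2$, we conclude that
$$\||\nabla s|H_2\|^2\lesssim\delta\|h\|^2+\delta^{-2}\|wH_2\|^2.$$
Fix $\delta$ small enough to absorb the term $\delta\|h\|^2$. ∎

**Theorem 2 (linearized stability).** *Let $\mathcal X$ be admissible. There are $C_0,C\ge1$ with the following property. If $x\in\mathcal X$, $0\ne h\in H^1(\mathbb D)$, $\operatorname{Im}\langle h,x\rangle=0$ and $L\ge C_0\|h\|_{(1)}/\|h\|$, then*
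$$\|h\|^2\le C\min\{L\,Q_x(h),\ L^2Q_{x,L}(h)\}.\tag{18}$$
*In particular,*
$$\|h\|^3\lesssim\|h\|_{(1)}\,Q_x(h).\tag{19}$$

*Proof.* Apply Lemma 5 to $e^{i\phi_d}x$ and $e^{i\phi_d}h$ with a small fixed $\delta$, and insert the result into Lemma 6. By (3), the terms containing $v_L$ can be absorbed if $C_0$ is large. This gives
$$\|h\|^2\lesssim\min\{LQ_x(h),L^2Q_{x,L}(h)\}+\sum_{d=1,2}\int\frac{|H_d|^2}{|\xi|}.\tag{20}$$

Suppose that (18) fails for every $C$. There are then $x_k,h_k,L_k$ as in the statement, with $\|h_k\|=1$, for which the minimum tends to zero. In particular, $Q_{x_k,1}(h_k)\to0$.

Along a subsequence, $x_k$ converges in $C^\infty$ to a hard-edged $x$, and $h_k$ converges weakly to some $h\in L^2(\mathbb D)$. The transforms of $e^{i\phi_d}h_k$ converge locally uniformly and are bounded in $L^2$. The last term of (20) therefore converges, and so $h\ne0$. In the limit, $W_1=W_2=0$ and $\operatorname{Im}\langle h,x\rangle=0$. This contradicts Theorem 1(i). ∎

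### 4.2 An upper estimate

Put $\beta(x)=\max_{\omega\in\mathbb S}\big||x(\omega)|-|x(-\omega)|\big|$. This number vanishes for uniform or centered Gaussian illumination, whatever the aberration.

**Theorem 3 (a slow mode for all smooth diversities).** *Let $\phi_1,\dots,\phi_m$ be arbitrary smooth diversities and let $\mathcal X$ be admissible. For every large integer $p$ there is a real $f\in\Pi_{6p}$ with the following property. If $x\in\mathcal X$ and $\beta(x)\le\varepsilon:=p^{-2}$, then $h=ifx$ satisfies*
$$\operatorname{dist}^2(h,i\mathbb Rx)\asymp\varepsilon,\qquad\|h\|_{(1)}^2\lesssim\varepsilon^{-1},\qquad Q_x(h)\lesssim\varepsilon^2.$$
*Thus (19) is sharp whenever $\beta(x)=0$.*

*Proof.* Write $t=|u|=\cos\vartheta$ and $U=\sin(p\vartheta)/(p\sin\vartheta)$. Then $U^2$ is a polynomial in $t^2$. Define
$$\mathbf v=(1-t^2)U^6\,u,\qquad f=\operatorname{div}\mathbf v=(2-4t^2)U^6+6t(1-t^2)U'U^5.$$
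We have $|U|\lesssim(1+(1-t)/\varepsilon)^{-1/2}$ and $|(1-t^2)U'|=|tU-\cos p\vartheta|\le2$. Hence
$$|f|\lesssim\big(1+(1-t)/\varepsilon\big)^{-5/2},\qquad\|f\|_{L^1}+\|f\|^2\lesssim\varepsilon,\qquad\|\mathbf v\|^2\lesssim\varepsilon^3.$$
By (4), $\|h\|_{(1)}^2\lesssim\varepsilon^{-1}$. Since $f=-2$ on $\mathbb S$, the trace inequality gives $\|h\|^2\gtrsim\varepsilon$. As $|\langle h,x\rangle|\lesssim\varepsilon$, the first two assertions follow.

Fix $d$ and $\omega$. Multiply $e^{i\phi_d}x$ by a unimodular constant to obtain $g$ with $|g(\omega)-\overline{g(-\omega)}|\le\varepsilon$. Put
$$g_-(u)=\tfrac12\big(g(u)-\overline{g(-u)}\big),\qquad X=Fg,\qquad P=F(fg).$$
The function $|P|$ does not depend on the chosen constant. Since $f$ is real and even, $i\operatorname{Im}X=Fg_-$ and $i\operatorname{Im}P=F(fg_-)$. Also,
$$\frac{|W_d|}{|X_d|}\le|\operatorname{Im}P|+|P|\frac{|\operatorname{Im}X|}{|X|}.\tag{21}$$
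We estimate both terms on the ray $\xi=\rho\omega$, and integrate their squares against $\rho\,d\rho\,d\omega$.

For the first term, note that $|g_-(\pm t\omega)|\lesssim\varepsilon+1-t$. Stationary phase on the circles $|u|=t$ gives
$$|\operatorname{Im}P(\rho\omega)|\lesssim\int_0^1|f|\Big(\frac{\varepsilon+1-t}{(\rho t)^{1/2}}+\frac1{(\rho t)^{3/2}}\Big)t\,dt\lesssim\varepsilon^2\rho^{-1/2}+\varepsilon\rho^{-3/2}.$$
The range $1\le\rho\le\varepsilon^{-2}$ thus contributes $O(\varepsilon^2)$. So does $\rho\le1$, because $|P|\lesssim\varepsilon$. So does $\rho\ge\varepsilon^{-2}$, by (3).

For the second term, Lemma 1 gives $|\operatorname{Im}X(\rho\omega)|\lesssim\rho^{-3/2}(\varepsilon+1/\rho)$. By (9), for large $\rho$,
$$\frac{|\operatorname{Im}X|}{|X|}\lesssim\min\Big\{1,\frac{\varepsilon+1/\rho}{\min_j|\rho-\rho_j|}\Big\}.$$
The square of this ratio therefore has integral $O(\varepsilon+1/\langle k\rangle)$ over $[k,k+1]$, for every $k\ge0$. By (1), the second term contributes at most
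$$C\varepsilon\|P\|^2+C\int|\xi|^{-1}|P|^2d\xi.$$
As $\mathbf v$ vanishes on $\mathbb S$, the identity $fg=\operatorname{div}(g\mathbf v)-\mathbf v\cdot\nabla g$ holds on $\mathbb R^2$. Hence $\|P/\langle\xi\rangle\|\lesssim\varepsilon^{3/2}$. Together with $\|P\|\lesssim\varepsilon^{1/2}$ and $|P|\lesssim\varepsilon$, this bounds the contribution by $C\varepsilon^2$. ∎

The mode $ifx$ perturbs only the phase. Knowing the amplitude does not remove it.

### 4.3 The nonlinear problem

Measure the discrepancy of the data by
$$\operatorname{err}(x,x^\sharp)^2=\frac1m\sum_d\big\||X_d|-|X_d^\sharp|\big\|^2.$$

**Theorem 4 (global stability).** *Let $\mathcal X$ be an admissible family whose members have the same winding number. For every $\alpha\in(0,1)$ there is $C_\alpha$ such that*
$$\operatorname{dist}_{\rm opt}(x,x^\sharp)\le C_\alpha\operatorname{err}(x,x^\sharp)^\alpha\qquad(x,x^\sharp\in\mathcal X).$$
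*If in addition $x,x^\sharp\in\Pi_K$, then $\operatorname{dist}_{\rm opt}(x,x^\sharp)\le Cn\operatorname{err}(x,x^\sharp)$, with $C$ independent of $K$.*

*Proof.* Rotate $x^\sharp$ so that $\langle x^\sharp,x\rangle\ge0$. Put $h=x^\sharp-x$ and $x^\circ=(x+x^\sharp)/2$. Then $\|h\|=\operatorname{dist}_{\rm opt}(x,x^\sharp)$ and $\operatorname{Im}\langle h,x^\circ\rangle=0$. Interpolation with the bounds on $\mathcal X$ gives
$$\sup|h|\lesssim\|h\|^{1/2},\qquad\|h\|_{(1)}\le C_k\|h\|^{1-1/k}\quad(k\ge1).$$
So there is $\varepsilon_0>0$ such that the midpoints $x^\circ$ of all pairs with $\|h\|\le\varepsilon_0$ form an admissible family.

For such pairs we use the exact identity
$$|X_d^\sharp|^2-|X_d|^2=2\operatorname{Re}(\overline{X_d^\circ}H_d).$$
Since $|X_d|+|X_d^\sharp|\lesssim\langle\xi\rangle^{-3/2}$, it gives $Q_{x^\circ,L}(h)\lesssim\operatorname{err}(x,x^\sharp)^2$ for all $L$. By (18),
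$$\|h\|^2\lesssim\|h\|_{(1)}\operatorname{err}(x,x^\sharp).$$
The interpolation bound yields the exponent $k/(k+1)$ for every $k$. Inequality (4) yields the assertion for polynomials.

For pairs with $\|h\|\ge\varepsilon_0$, compactness and Theorem 1(ii) give $\operatorname{err}(x,x^\sharp)\ge c>0$. Both assertions follow, since $\|h\|$ is bounded. ∎

**Remark 2 (the exponent).** The value $\alpha=1$ is impossible. Take a hard-edged $x$ with $\beta(x)=0$, and let $h_p$ be the modes of Theorem 3. The functions $x+th_p$ with $0\le t\le t_p$ form an admissible family of constant winding number if the $t_p$ are small enough. By dominated convergence, $\operatorname{err}(x,x+th_p)/t\to Q_x(h_p)^{1/2}$ as $t\to0$. The ratio $\operatorname{dist}_{\rm opt}/\operatorname{err}$ therefore has a limit $\gtrsim p$.

**Remark 3 (the hard edge).** Without the rim condition no Hölder estimate holds, by the standard separation construction (cf. [1, 3]). Take $0\ne f\in C_c^\infty(\mathbb D)$ and $x_\pm=(1\pm te^{ib\cdot u})f$ with $0<t\le1$. Then
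$$\operatorname{err}(x_+,x_-)\le e(b):=2\max_d\big\|\min\{|F(e^{i\phi_d}f)|,\ |F(e^{i\phi_d}f)(\cdot-b)|\}\big\|,$$
and $e(b)$ decays faster than every power of $|b|$. Choose $t=e(b)^{1/k(b)}$ with $k(b)\to\infty$ slowly. The functions $x_\pm$ stay bounded in every $C^j$, and their distance is $\asymp t$. Their discrepancy is smaller than every power of $t$.

## 5 Convergence analysis

### 5.1 The spectral gap

**Corollary 1 (size of the gap).** *Let $\mathcal X$ be admissible, $\chi=\Pi_K$ and $\hat x\in\mathcal X\cap\Pi_K$. With constants independent of $K$ and $\hat x$, the following hold.*

*(i) $\gamma\ge c/n$.*

*(ii) If $\deg\hat x\le K/2$ and $\beta(\hat x)\le K^{-2}$, then $\gamma\le C/n$.*

*(iii) If $R_\Gamma\ge Cn$, then $M$ is injective on $\chi$ and $\gamma_\Gamma\ge c/n^2$.*

*Moreover, for fixed $K$ and $\hat x$, we have $\gamma_\Gamma\to\gamma$ as $a\to0$ and $R_\Gamma\to\infty$.*

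*Proof.* Adding an element of $i\mathbb R\hat x$ to $h$ does not change $W_d$. So (i) follows from (19) and (4). For (ii), apply Theorem 3 with $p=\lfloor K/12\rfloor$. Bounded values of $K$ are covered by $\gamma\le1$.

For (iii), let $h\in\chi$ with $\operatorname{Im}\langle h,\hat x\rangle=0$. Take $L=C'n$ with $C'$ large, and let $R_\Gamma\ge2L$. By (2), $Q_{\hat x,L}(h)$ is comparable to its sum over the full grid. On $\Gamma$ we have $\mu_L\lesssim|X_d|^{-2}$. Outside $\Gamma$ we have $W_d^2\mu_L\lesssim L^{-4}|H_d|^2$. Thus (18) gives
$$\|h\|^2\lesssim L^2\big\|\operatorname{Re}(\bar{\hat y}\,Mh)/|\hat y|\big\|^2+L^{-2}\|h\|^2.$$
Absorb the last term. Since $\|Mh\|\lesssim\|h\|$ by (2) and $M\hat x\ne0$, assertion (iii) follows.

Finally, the sums defining $\gamma_\Gamma$ are Riemann sums of bounded, almost everywhere continuous functions. Their tails are uniformly small by (2) and (3). The quadratic forms therefore converge on the finite-dimensional space $\chi$. ∎

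**Remark 4 (uniform illumination).** Let $\Phi$ be any smooth real aberration. The Zernike truncations of $e^{i\Phi}$ of degree $\lfloor K/2\rfloor$ converge in every $C^k$ faster than any power of $K$. For large $K$, they form an admissible family and satisfy the hypotheses of (ii). Hence $\gamma\asymp1/n$ for them.

### 5.2 Rates of the projection algorithms

For $\lambda\in[0,1]$, the DRAP operator is
$$T_\lambda=P_A\big((1+\lambda)P_B-\lambda\operatorname{Id}\big)-\lambda(P_B-\operatorname{Id})=\lambda T_{\rm DR}+(1-\lambda)T_{\rm AP},$$
where $P_A$ is the orthogonal projector and $P_B(y)=|\hat y|\,y/|y|$. Let $\operatorname{rate}(\lambda)$ be the infimum of all $q>0$ for which there are $C_q$ and a neighborhood of $\hat y$ on which
$$\operatorname{dist}_{\rm opt}(T_\lambda^ky,\hat y)\le C_q\,q^k\operatorname{dist}_{\rm opt}(y,\hat y)\qquad(k\ge0).$$

The next lemma reduces the rate to a calculation for two subspaces. For DRAP, that calculation and its optimization appear in Shen and Liang [22, Appendix A.2]. See [10] for related methods.

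**Lemma 7 (rate in terms of the gap).** *Assume that $\dim_{\mathbb C}A=n\ge2$, $N\ge2n$, $\gamma_\Gamma>0$ and $0\le\lambda<1$. Then $T_\lambda-\operatorname{Id}$ is metrically subregular at $\hat y$ for $0$. That is, $\|T_\lambda y-y\|\ge c_*\operatorname{dist}(y,\operatorname{Fix}T_\lambda)$ near $\hat y$ for some $c_*>0$. With absolute constants,*
$$1-\operatorname{rate}(\lambda)\asymp\min\Big\{1-\lambda,\ \frac{\gamma_\Gamma}{1-\lambda}\Big\}.$$

*Proof.* Let $V$ be the tangent space of $B$ at $\hat y$. The map $T_\lambda$ is smooth near $\hat y$, with derivative
$$P_AP_V+\lambda(\operatorname{Id}-P_A)(\operatorname{Id}-P_V).$$
Since $\gamma_\Gamma>0$, we have $A\cap V=i\mathbb R\hat y$. Testing the definition of $\gamma_\Gamma$ on $y$ and $iy$, with $y\in A$ orthogonal to $\mathbb C\hat y$, gives $\gamma_\Gamma\le1/2$.

Decompose $\mathbb R^{2N}$ according to the principal angles between $A$ and $V$. The derivative is the identity on $A\cap V$, and it is zero on $A\cap V^\perp$ and $A^\perp\cap V$. It equals $\lambda\operatorname{Id}$ on $A^\perp\cap V^\perp$, which has dimension $N-2n+1>0$. On a plane with principal cosine $\sigma$, its characteristic polynomial is
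$$z^2-(1+\lambda)\sigma^2z+\lambda\sigma^2.\tag{22}$$
The largest modulus $z_+(\sigma)$ of a root increases with $\sigma$, and the largest such cosine is $\sigma_2$.

The map $T_\lambda$ commutes with constant phases. It therefore induces a smooth map on the slice $\operatorname{Im}\langle y,\hat y\rangle=0$, whose derivative has spectral radius $\max\{\lambda,z_+(\sigma_2)\}<1$. This radius equals $\operatorname{rate}(\lambda)$. Indeed, an adapted norm gives the upper bound, and differentiating the iterates at $\hat y$ gives the lower bound. Since 1 is not an eigenvalue on the slice, metric subregularity follows as well.

Put $\sigma=\sigma_2$ in (22). The roots are real exactly when $1-\lambda\ge2\sqrt{\gamma_\Gamma}/(1+\sqrt{\gamma_\Gamma})$. If they are not real, then $z_+=\sigma_2\sqrt\lambda$, and $1-\operatorname{rate}(\lambda)\asymp1-\lambda$.

If they are real, they are nonnegative, and $e=1-z$ solves
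$$e^2-be+\gamma_\Gamma=0,\qquad b=1-\lambda+(1+\lambda)\gamma_\Gamma\asymp1-\lambda.$$
The smaller root lies between $\gamma_\Gamma/b$ and $2\gamma_\Gamma/b$. The assertion follows in both cases. ∎

**Theorem 5 (convergence of DRAP with defocus diversity).** *Let $\mathcal X$ be admissible, $\chi=\Pi_K$ and $\hat x\in\mathcal X\cap\Pi_K$.*

*(i) For every detector with $R_\Gamma\ge Cn$ and every $\lambda\in[0,1)$, both the spectral gap condition and metric subregularity hold, and DRAP converges locally linearly. Moreover, $\operatorname{rate}(1-1/n)\le1-c/n$.*

*(ii) For all sufficiently fine and large detectors, and uniformly in $\lambda\in[0,1)$,*
$$1-\operatorname{rate}(\lambda)\gtrsim\min\Big\{1-\lambda,\ \frac1{n(1-\lambda)}\Big\}.$$
*If $\deg\hat x\le K/2$ and $\beta(\hat x)\le K^{-2}$, the reverse inequality also holds. In that case,*
$$1-\operatorname{rate}(0)\asymp\frac1n,\qquad 1-\inf_\lambda\operatorname{rate}(\lambda)\asymp1-\operatorname{rate}(1-n^{-1/2})\asymp\frac1{\sqrt n}.$$

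*Proof.* For $C$ large, $R_\Gamma\ge Cn$ implies $N\ge2n$. Now combine Lemma 7 with Corollary 1. ∎

**Remark 5 (comparison of the algorithms).** For DR, which is the case $\lambda=1$, the roots of (22) have modulus $\sigma$. In the sharp case of Theorem 5(ii), its linearization therefore has a mode that decays by a factor $1-\Theta(1/n)$ per step, as for AP. The tuned convex combination is faster than both by a factor of order $\sqrt n$. The tuning requires only the number of modes.

**Remark 6 (choice of the diversities).** The question in [25] asks for two diversities that give either transversality or a weaker property implying metric subregularity. Transversality of $A$ and $B$ is impossible when $N\ge2n$, because $i\hat y\in A\cap V$ forces $A^\perp\cap V^\perp\ne\{0\}$. In the present model, every defocus pair gives metric subregularity. By Theorem 3, no fixed finite family of smooth diversities gives a gap $\gamma$ of better order under symmetric illumination.
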